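\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Ar}{\mathit{Ar}}
\newcommand{\att}{\mathit{att}}
\newcommand{\para}{\mathit{para}}

\title{Paracoherent Extensions Can Leave\\ All but Five Arguments Undecided}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paracoherent semantics of Amendola and Ricca is meant to stay close to the stable semantics on argumentation frameworks that have no stable extension.
A stable extension decides every argument, in the sense that it contains or attacks it.
We determine how much of this property survives in frameworks without self-attacks, where some stage extension always decides half of the arguments.
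For every $n$ we construct such a framework with $n$ arguments in which each paracoherent extension decides at most five, although deleting two arguments is enough to obtain a stable extension.
Five is optimal for all sufficiently large $n$.
More generally, if conflict-free sets have at most $\alpha\le n$ elements, then the best paracoherent extension decides $\sqrt{2n/\alpha}+O(1)$ arguments in the worst case.
Forbidding short cycles does not restore a linear guarantee. For every fixed $g\ge3$ and all large $n$, there is a framework with no cycle shorter than $g$ whose paracoherent extensions decide $O(n^{1-1/(3g\ln g)})$ arguments, while a semi-stable extension decides all but at most $2g+2$.
\end{abstract}

\section{Introduction}

An argumentation framework (AF) is a directed graph whose nodes are arguments and whose edges are attacks~\citep{Dung95}.
Let us say that a set of arguments \emph{decides} an argument if it contains it or attacks it.
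A stable extension is a conflict-free set that decides everything.
Odd cycles may rule out all such sets, and one then looks for a substitute that is nearly stable.
The stage semantics~\citep{Verheij96} and the semi-stable semantics~\citep{Caminada06} do this by maximizing the set of decided arguments, among conflict-free and admissible sets respectively.

\citet{AR19} proposed a third approach, derived from paracoherent answer set programming.
A \emph{stabilizer} of a set $A$ is a set $S$ of arguments whose attacks supply what $A$ lacks to be stable.
The \emph{paracoherent extensions} are the sets that have a stabilizer which is minimal, under inclusion, among all stabilizers of the framework.
They always exist, and they are exactly the stable extensions when there are any.
Amendola and Ricca motivate them by their closeness to stable extensions, and by their ability to draw conclusions where the semi-stable semantics returns only the empty set.
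They also ask how stabilizers relate to the sets that \citet{ST18} hold responsible for the absence of stable extensions.

Here we ask how far the agreement with the stable semantics extends.
If a framework is \emph{almost} stable, must some paracoherent extension be almost stable? Must one at least decide a fixed fraction of the arguments?
The arguments that an extension leaves undecided are those it rejects without accepting any of their attackers. They are also exactly the arguments that have to be deleted to make it stable.
Self-attacks make the second question trivial, so we exclude them.
Some stage extension then decides at least half of the arguments.

Both questions have a negative answer.
Take three-cycles $M_1,\dots,M_K$, each attacking all the later ones.
Give each $M_i$ a \emph{critic} $b_i$ that attacks all of $M_i$ and the previous critic, and let $M_i$ attack every critic except its own.
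Any single argument of $M_1$ decides all arguments but two.
However, accepting a member of $M_i$ requires a stabilizer that both repairs the cycle $M_i$ and defeats $b_i$, and a proper subset of that stabilizer suffices if $b_i$ is accepted instead.
As a result, every paracoherent extension consists of one critic, and decides at most five arguments.

We turn this example into sharp bounds.
Consider the AFs with $n$ arguments, no self-attacks, and no conflict-free set larger than $\alpha$, where $1\le\alpha\le n$. Let $\rho(n,\alpha)$ be the largest number such that each of them has a paracoherent extension deciding at least that many arguments.
We show that
\[
\sqrt{2n/\alpha}-\tfrac12\;\le\;\rho(n,\alpha)\;\le\;\sqrt{2n/\alpha}+4,
\]
and that $\rho(n,n)=5$ for all sufficiently large $n$ (Corollary~\ref{cor:main}).
The examples have no mutual attacks, and each acquires a stable extension after the deletion of at most two arguments.
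Next, we compare paracoherent extensions with admissible sets.
In an AF with no self-attacks and no stable extension, an admissible set that leaves at most five arguments undecided is contained in a paracoherent extension. With six undecided arguments, every paracoherent extension may decide at most eight (Theorem~\ref{thm:adm}).
Finally, we show that short cycles are not needed for a loss of almost all arguments. For every fixed $g$, the decided fraction can be polynomially small in AFs with no cycle shorter than $g$ (Theorem~\ref{thm:girth}).
We do not know whether the exponent in this last result is optimal.

\section{Preliminaries}

We fix notation, and restate the paracoherent semantics in the form used in our proofs.

\subsection{Frameworks and Ranges}

An AF is a pair $F=(\Ar,\att)$ with $\Ar$ finite and $\att\subseteq\Ar\times\Ar$.
It is \emph{loop-free} if no argument attacks itself. Cycles are always directed.
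For $X\subseteq\Ar$, we write $X^+$ for the set of arguments attacked by a member of $X$, and $F[X]$ for the AF induced by $X$.
The \emph{range} of $X$ is $X\cup X^+$. The set $X$ \emph{decides} the members of its range, and
\[
U(X)=\Ar\setminus(X\cup X^+)
\]
is the set of arguments that it leaves undecided.
We write $N[u]$ for the set consisting of $u$ and its attackers.

A set $A$ is \emph{conflict-free} if $A\cap A^+=\emptyset$.
A conflict-free set is \emph{admissible} if it attacks all its attackers, and it is a \emph{stable extension} if $U(A)=\emptyset$.
\emph{Preferred} extensions are the maximal admissible sets.
\emph{Stage} and \emph{semi-stable} extensions are the conflict-free sets and the admissible sets, respectively, whose range is maximal.
Unless size is mentioned, maximal and minimal refer to inclusion.
Every AF without odd cycles has a stable extension~\citep{Richardson53}.

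It is folklore that a loop-free AF has a conflict-free set, and hence a stage extension, deciding at least half of the arguments.
To find one, select an argument whose out-degree is at least its in-degree, discard it together with its neighbours, and repeat on what remains.

\subsection{Paracoherent Semantics}

\begin{definition}[\citealp{AR19}]
A set $S\subseteq\Ar$ is a \emph{stabilizer of} $A\subseteq\Ar$ if $A^+\cup S^+=\Ar\setminus A$, and a \emph{stabilizer} if this holds for some $A$.
A set $A$ is a \emph{paracoherent extension} if one of its stabilizers is minimal among all stabilizers of $F$.
\end{definition}

We write $\para(F)$ for the set of paracoherent extensions, and study the quantity
\[
\rho(F)=\max\{\,|A\cup A^+| : A\in\para(F)\,\}.
\]
It is convenient to treat an extension and its stabilizer as a single set.

\begin{definition}[Cover]
A set $T\subseteq\Ar$ is a \emph{cover} if $U(T)=\emptyset$.
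A cover is the disjoint union of $A(T)=\Ar\setminus T^+$ and $S(T)=T\cap T^+$.
It is \emph{optimal} if there is no cover $T'$ with $S(T')\subsetneq S(T)$.
\end{definition}

\begin{proposition}\label{prop:cover}
Let $F$ be an AF.
\begin{enumerate}
\item[(1)] The paracoherent extensions are the sets $A(T)$, and the minimal stabilizers are the sets $S(T)$, where $T$ ranges over the optimal covers.
\item[(2)] For every cover $T$, the set $A(T)$ decides all arguments outside $S(T)^+$, and $|A(T)|\le\rho(F)$.
\item[(3)] Let $X\subseteq\Ar$ be such that $F[U(X)]$ has a stable extension. Then there is an optimal cover $T'$ with $S(T')\subseteq X$, and $A(T')$ decides all of $U(X)$. In particular, $|U(X)|\le\rho(F)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) If $T$ is a cover, then $A(T)^+\cup S(T)^+=T^+=\Ar\setminus A(T)$, so $S(T)$ is a stabilizer of $A(T)$.
Conversely, if $S$ is a stabilizer of $A$, then $T=A\cup S$ is a cover with $A(T)=A$ and $S(T)=S\setminus A$. For minimal $S$ this forces $S(T)=S$. The claim follows.

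(2) An argument outside $A(T)$ is attacked by $A(T)$ or by $S(T)$, which gives the first assertion.
Choose an optimal cover $T'$ with $S(T')\subseteq S(T)$. Since $S(T')$ does not attack $A(T)$, the extension $A(T')$ decides all of $A(T)$.

(3) Let $B$ be a stable extension of $F[U(X)]$. Then $X\cup B$ is a cover that attacks no member of $B$, so $S(X\cup B)\subseteq X$.
Choose an optimal cover $T'$ with $S(T')\subseteq S(X\cup B)$ and apply (2).
\end{proof}

\section{Paracoherent Extensions of Small Range}\label{sec:ladder}

In this section we generalize the example of the introduction.

\begin{definition}[Ladder]
A \emph{ladder} is an AF made of \emph{critics} $b_1,\dots,b_K$ and pairwise disjoint loop-free AFs $M_1,\dots,M_K$, called \emph{modules}.
For $i<K$, the module $M_i$ has no stable extension. The last module is arbitrary and may be empty.
The remaining attacks are as follows.
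\begin{itemize}
\item The critic $b_i$ attacks every member of $M_i$.
\item Every member of $M_i$ attacks every member of $M_j$ for $j>i$, and every $b_j$ with $j\ne i$.
\item For $i>1$, the critic $b_i$ attacks $b_{i-1}$, and possibly other critics of smaller index.
\end{itemize}
\end{definition}

\begin{example}
Let $K=2$, and let both modules be three-cycles.
For each $s\in M_1$, the set $\{b_1,s\}$ is an optimal cover, with extension $\{b_1\}$ and stabilizer $\{s\}$.
Let $x$ be the attacker of $s$ in $M_1$.
The cover $\{x,s,b_2\}$ would accept $x$, but its stabilizer $\{s,b_2\}$ is not minimal.
\end{example}

\begin{proposition}\label{prop:ladder}
Every paracoherent extension of a ladder consists of a single critic.
\end{proposition}
\begin{proof}
Let $T$ be an optimal cover, and put $A=A(T)$ and $S=S(T)$.

Suppose first that $T$ meets no module.
For $i<K$ the module $M_i$ is non-empty and has to be attacked, so $b_i\in T$.
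All attackers of $b_K$ lie in modules, so $b_K\in T$ as well.
Hence $A=\{b_K\}$.

Otherwise, let $i$ be least with $T\cap M_i\neq\emptyset$.
For $j<i$, the only possible attacker of $M_j$ in $T$ is $b_j$. Thus $b_j\in T$, and as $T\cap M_i$ attacks $b_j$, we get
\[
\{b_1,\dots,b_{i-1}\}\subseteq S .
\]
The set $T\cap M_i$ also attacks all later critics and modules, so $A\subseteq M_i\cup\{b_i\}$.
If $b_i\in A$, then $A=\{b_i\}$, as required.

Assume that $b_i\notin A$. Then $b_i$ has an attacker $y\in T$.
By the choice of $i$, the argument $y$ is a critic, or a member of a module, of index greater than $i$.
It follows that $i<K$ and $y\in S$.
Moreover, $S$ contains some $s\in M_i$. If $b_i\in T$, this is because $b_i$ attacks $T\cap M_i$.
If $b_i\notin T$, then $T\cap M_i$ is a cover of the AF $M_i$, and it is not conflict-free since $M_i$ has no stable extension.
Now $T'=\{b_1,\dots,b_i,s\}$ is a cover, and
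\[
S(T')=\{b_1,\dots,b_{i-1},s\}\subseteq S\setminus\{y\}.
\]
This contradicts the optimality of $T$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $r\ge5$, $\alpha\ge1$ and $1\le n\le\alpha\bigl(\binom{r+1}{2}-7\bigr)$ be integers.
There is a loop-free AF $F$ with $n$ arguments and no mutual attacks such that
\begin{enumerate}
\item[(1)] every conflict-free set has at most $\alpha$ elements;
\item[(2)] some conflict-free set leaves at most two arguments undecided;
\item[(3)] $\rho(F)\le r$.
\end{enumerate}
\end{theorem}
\begin{proof}
We build a ladder whose critics form $\alpha$ consecutive blocks of $r-3$ critics each.
A critic attacks all earlier critics of its block. The first critic of a block attacks the last critic of the previous block, if there is one.
The module of the $j$-th critic of a block has $r-\max(j,2)\ge3$ arguments.
It is a tournament, made of a three-cycle whose members attack all other members, these being ordered transitively.
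No member attacks all the others, so the module has no stable extension.

The $j$-th critic of a block decides at most $1+\max(j-1,1)+r-\max(j,2)=r$ arguments.
A block together with its modules has
\[
\sum_{j=1}^{r-3}(r-j+1)-1=\binom{r+1}{2}-7
\]
arguments.
List the arguments in the order $b_1,M_1,b_2,M_2,\dots$, with the three-cycle first in each module, and let $F$ be induced by the first $n$.
Only the last module can be incomplete, so $F$ is a ladder, and (3) follows from Proposition~\ref{prop:ladder}.

A member of a module is in conflict with every other argument, and so are any two critics of one block. This gives (1).
If $n\le3$, then $\{b_1\}$ is stable. Otherwise, a member of the three-cycle of $M_1$ decides everything except $b_1$ and its predecessor on that cycle. This gives (2).
\end{proof}

\section{Optimality of the Construction}

In this section we prove matching guarantees.
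They rest on the fact that the paracoherent extensions of a loop-free AF decide every argument \emph{collectively}.
Let $C$ denote the union of all paracoherent extensions, that is, the set of credulously accepted arguments.
Each member of $C$ attacks at most $\rho(F)-1$ arguments.

\begin{proposition}\label{prop:credulous}
In a loop-free AF, $C$ is a cover.
\end{proposition}
\begin{proof}
Suppose not. Choose $w_1,w_2,\dots$ with $w_j\in U(C\cup\{w_1,\dots,w_{j-1}\})$, until $C\cup\{w_1,\dots,w_k\}$ is a cover.
Put $X=C\cup\{w_1,\dots,w_{k-1}\}$.
As $w_k$ does not attack itself, $\{w_k\}$ is a stable extension of $F[U(X)]$.
By Proposition~\ref{prop:cover}(3), some paracoherent extension decides $w_k$. This contradicts $w_k\in U(C)$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $F$ be a loop-free AF with $n$ arguments whose conflict-free sets have at most $\alpha$ elements. Then $n\le\alpha\binom{\rho(F)+1}{2}$.
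\end{theorem}
\begin{proof}
Put $r=\rho(F)$, and let $m$ be the number of attacks inside $C$.
At most $(r-1)|C|-m$ attacks leave $C$, so Proposition~\ref{prop:credulous} gives $n\le r|C|-m$.
By Tur\'an's theorem~\citep{Turan41}, a graph on $|C|$ vertices with no independent set larger than $\alpha$ has at least $\sum_{i=1}^{\alpha}\binom{c_i}{2}$ edges, where $c_1,\dots,c_\alpha\ge0$ are integers that sum to $|C|$ and are as equal as possible.
Therefore
\[
n\le\sum_{i=1}^{\alpha}\Bigl(rc_i-\binom{c_i}{2}\Bigr)
=\sum_{i=1}^{\alpha}\sum_{j=0}^{c_i-1}(r-j)\le\alpha\binom{r+1}{2}.\qedhere
\]
\end{proof}

When $\alpha$ is close to $n$, this inequality says little. The exact value then needs a separate argument.
We use the standard fact that a loop-free digraph with $m$ vertices and out-degrees at most $d$ has an independent set of size at least $m/(2d+1)$.

\begin{theorem}\label{thm:five}
There is an $n_0$ such that $\rho(F)\ge5$ for every loop-free AF $F$ with at least $n_0$ arguments.
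\end{theorem}
\begin{proof}
Let $F$ be loop-free with $n$ arguments and $\rho(F)\le4$. We show that $n=O(1)$, where all implied constants are absolute.
By Proposition~\ref{prop:credulous}, there is a minimal cover $T\subseteq C$.
Every member of $C$ attacks at most three arguments, so $n\le4|T|$.
Also $|A(T)|\le4$, by Proposition~\ref{prop:cover}(2).

For $t\in T$, let $P_t$ be the set of arguments whose only attacker in $T$ is $t$, and let $R_t=P_t\setminus T$.
The sets $P_t$ are pairwise disjoint.
If $t\in S(T)$, then $U(T\setminus\{t\})=R_t$, and this set is non-empty by the minimality of $T$.

Define an undirected graph $H$ on $T$ as follows: for each argument $u$ with $|N[u]\cap T|\ge2$, join one pair of members of $N[u]\cap T$.
Each $t\in T$ lies in at most four sets $N[u]$, so $H$ has maximum degree at most four. Thus any $m$ of its vertices include at least $m/5$ independent ones.
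If $J\subseteq S(T)$ is independent in $H$, then
\begin{equation}\label{eq:sep}
U(T\setminus J)=\bigcup_{t\in J}R_t .
\end{equation}
Indeed, $u\in U(T\setminus J)$ means that $N[u]\cap T\subseteq J$. By independence, this means that $N[u]\cap T=\{t\}$ for some $t\in J$. Here $u\ne t$, since $t$ has an attacker in $T$, and so the condition says that $u\in R_t$.

\smallskip\noindent\emph{Step 1: only $O(1)$ members $t$ of $S(T)$ have $|R_t|=1$.}
If there were $145$, we could choose $29$ that are independent in $H$. Consider the $29$ arguments in their sets $R_t$.
Either one of these attacks four others, or all out-degrees among them are at most three and five of them are conflict-free.
In both cases, five of them induce an AF with a stable extension.
By \eqref{eq:sep} and Proposition~\ref{prop:cover}(3), $\rho(F)\ge5$, a contradiction.

\smallskip\noindent\emph{Step 2: all but $O(1)$ members of $T$ are regular}, where $t$ is \emph{regular} if $t\in S(T)$, $|R_t|=2$ and $|P_t|=3$.
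By Step 1, all but $O(1)$ members $t$ of $T$ have $|R_t|\ge2$, and hence attack at most one member of $T$.
If $z$ members of $T$ attack no member of $T$, there are thus at most $|T|-z+O(1)$ attacks inside $T$.
On the other hand, at least $|T|-4$ members of $T$ receive such an attack.
Hence $z=O(1)$, and only $O(1)$ attacks inside $T$ have a target with more than one attacker in $T$.
So all but $O(1)$ members $t$ of $T$ lie in $S(T)$ and satisfy both $|R_t|\ge2$ and $P_t\cap T\ne\emptyset$.
They are regular, as $|P_t|\le3$.

\smallskip
Let $Y$ be the set of members of $T$ that are not regular. Call a regular $t$ \emph{good} if no member of $Y^+\cap C$ attacks $R_t$.
The set $Y^+\cap C$ attacks at most $9|Y|$ arguments, so all but $O(1)$ members of $T$ are good.

\smallskip\noindent\emph{Step 3: if $t$ is good, then $F[R_t]$ has a stable extension $B_t\subseteq C$.}
A loop-free AF with two arguments has a stable extension.
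Proposition~\ref{prop:cover}(3) therefore yields a paracoherent extension $A'$ with a stabilizer $S'\subseteq T\setminus\{t\}$.
This extension decides $P_{t'}$ for every $t'\in T\setminus S'$.
Since it decides at most four arguments, $t$ is the only regular member of $T\setminus S'$. In other words, $T\setminus\{t\}\subseteq S'\cup Y$.

Let $a\in A'$ attack a member of $R_t$.
Then $a$ is not attacked by $S'$. It is not attacked by $Y$ either, because $a\in C$ and $t$ is good.
Furthermore, $a\notin T\setminus\{t\}$ by the definition of $R_t$.
So $a\in U(T\setminus\{t\})=R_t$.
As $A'$ decides all of $R_t$, the set $B_t=A'\cap R_t$ is as required.

\smallskip\noindent\emph{Step 4: only $O(1)$ members of $T$ are good.}
If there were $135$, we could choose $27$ that are independent in $H$.
Each $B_t$ consists of at most two members of $C$, and so attacks at most six of the other sets $B_{t'}$.
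Hence there is a set $J$ of three among the $27$ such that $\bigcup_{t\in J}B_t$ is conflict-free.
By \eqref{eq:sep}, this union is a stable extension of $F[U(T\setminus J)]$, which has six arguments.
Proposition~\ref{prop:cover}(3) gives $\rho(F)\ge6$, a contradiction.

It follows that $|T|=O(1)$, and so $n=O(1)$.
\end{proof}

Recall that $\rho(n,\alpha)$ is the minimum of $\rho(F)$ over the loop-free AFs with $n$ arguments and no conflict-free set larger than $\alpha$.

\begin{corollary}\label{cor:main}
For $1\le\alpha\le n$,
\[
\sqrt{2n/\alpha}-\tfrac12\le\rho(n,\alpha)\le\sqrt{2n/\alpha}+4 .
\]
Moreover, $\rho(n,n)=5$ for $n\ge n_0$.
Both statements remain true if mutual attacks are forbidden and some conflict-free set is required to leave at most two arguments undecided.
\end{corollary}
\begin{proof}
Put $x=\sqrt{2n/\alpha}>1$.
Theorem~\ref{thm:lower} gives $(\rho(F)+\frac12)^2>x^2$.
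The integer $r=\lfloor x\rfloor+4$ satisfies $r\ge5$ and $r(r+1)>(x+3)(x+4)>x^2+14$, so Theorem~\ref{thm:upper} applies to it.
For $\alpha=n$, combine Theorem~\ref{thm:five} with the case $r=5$ of Theorem~\ref{thm:upper}.
\end{proof}

The examples have arguments of large degree. This cannot be avoided.

\begin{proposition}\label{prop:degree}
If $F$ is loop-free, has $n$ arguments, and all in- and out-degrees are at most $\Delta$, then $\rho(F)\ge n/(\Delta+1)^5$.
\end{proposition}
\begin{proof}
Let $Z$ consist of the arguments $v$ for which $N[v]$ is minimal among the sets $N[u]$.
Every $N[u]$ meets $Z$, so $|Z|\ge n/(\Delta+1)$.
Greedily choose $B\subseteq Z$ with $|B|\ge|Z|/(\Delta+1)^4$ such that no $N[u]$ meets both $N[v]$ and $N[v']$ for distinct $v,v'\in B$.
Let $T$ be the set of arguments that do not attack $B$.
If some $N[u]$ missed $T$, it would lie in $N[v]\setminus\{v\}$ for a single $v\in B$, contradicting $v\in Z$.
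So $T$ is a cover with $B\subseteq A(T)$, and Proposition~\ref{prop:cover}(2) applies.
\end{proof}

\section{Relation with Admissible Sets}

The nearly stable set in Theorem~\ref{thm:upper} is only conflict-free.
One might hope that the paracoherent semantics at least retains a nearly stable set that defends itself.
It does so for up to five undecided arguments, and no further.

\begin{proposition}\label{prop:adm}
Let $E$ be an admissible set of an AF $F$.
\begin{enumerate}
\item[(1)] The set $U(E)$ contains a minimal stabilizer of $F$.
\item[(2)] If $F$ is loop-free and has no stable extension, and $|U(E)|\le5$, then $E$ is contained in a paracoherent extension.
\end{enumerate}
\end{proposition}
\begin{proof}
By admissibility, no member of $U(E)$ attacks $E$.
Hence, if $S$ is a stabilizer of $A$ in $F'=F[U(E)]$, then $S$ is a stabilizer of $E\cup A$ in $F$. As every AF has a stabilizer, (1) follows.

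For (2), the empty set is not a stabilizer of $F$, so it suffices to find a stabilizer of $F'$ with at most one element.
By Richardson's theorem, $S$ is a stabilizer of $F'$ whenever no odd cycle survives the deletion of $S^+$.
If some $v$ attacks at least two arguments of $F'$, take $S=\{v\}$. What survives is $v$, which no longer attacks anything, and at most two other arguments.
Otherwise the cycles of $F'$ are disjoint, so at most one of them is odd. Let $S$ consist of one argument of that cycle, if it exists.
\end{proof}

\begin{theorem}\label{thm:adm}
For every $n\ge10$ there is a loop-free AF $F$ with $n$ arguments that has exactly one non-empty admissible set $E$, and satisfies $|U(E)|=6$ and $\rho(F)\le8$.
No paracoherent extension of $F$ meets $E$.
\end{theorem}
\begin{proof}
Take a ladder with $n$ arguments in which the only attacks between critics are from $b_i$ to $b_{i-1}$.
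Let $M_1$ consist of two disjoint three-cycles and an isolated argument $e$.
Let the other modules be three-cycles, the last one possibly truncated. As $n\ge10$, the module $M_2$ is non-empty.
Obtain $F$ by adding an attack from $e$ to $b_1$.

The set $E=\{e\}$ is admissible, and it decides everything except the two cycles of $M_1$.
No admissible set contains $b_1$, since $M_2$ attacks $b_1$ and every attacker of $M_2$ is in conflict with $b_1$.
Consequently, no admissible set contains a member of one of the two cycles, and so none attacks these cycles.
They attack every argument outside $M_1\cup\{b_1\}$. Thus $E$ is the only non-empty admissible set.

Let $T$ be an optimal cover.
If $T\cap M_1=\emptyset$, then the proof of Proposition~\ref{prop:ladder} applies unchanged, as neither $T$ nor the cover $T'$ used there contains $e$. So $A(T)$ is a single critic.
Now let $T$ meet $M_1$.
If $b_1\notin T$, then each of the two cycles is covered from within, and $S(T)$ contains a member $s$ of the first and a member $s'$ of the second.
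But $\{b_1,s\}$ is a cover with stabilizer $\{s\}$, which contradicts optimality.
Hence $b_1\in T$, and $A(T)\subseteq\{b_1\}$.

Every paracoherent extension is therefore empty or a single critic. The critic $b_1$ decides eight arguments, and the others decide at most five.
\end{proof}

\section{Frameworks without Short Cycles}

Ladders contain many three-cycles, such as those running through $b_i$, $M_i$ and $M_{i+1}$.
In this section we remove all short cycles, by a different construction.
Modules no longer attack critics. They are arranged along a digraph $G$, and a separate mechanism allows a set of modules to have accepted critics just when it is acyclic in $G$.
This is permissive enough to keep the members of modules out of every paracoherent extension. It is also very restrictive if the acyclic sets of $G$ are small.

\begin{definition}\label{def:girth}
Let $\ell\ge3$ be odd. Let $G$ be a loop-free digraph with $K$ vertices, one of which, called $0$, has an arc to every other vertex and no incoming arc.
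An \emph{$\ell$-framework over $G$} has the following arguments and attacks.
\begin{itemize}
\item Each vertex $j$ has a \emph{module} $M_j$, made of two disjoint $\ell$-cycles. The module $M_0$ also has an isolated argument $e$. For each arc $(j,k)$ of $G$, every member of $M_j$ attacks every member of $M_k$.
\item For each vertex $j$ and each \emph{rank} $r\in\{1,\dots,K\}$, there are a \emph{critic} $b_{j,r}$, a \emph{guard} $q_{j,r}$, and a cycle $D_{j,r}$ of even length $\ell+1$ with a distinguished member $d_{j,r}$.
The argument $d_{j,r}$ attacks $q_{j,r}$, which attacks $b_{j,r}$, which attacks every member of $M_j$.
\item For each arc $(j,k)$ of $G$ and all ranks $r'\le r$, the argument $d_{j,r}$ attacks $b_{k,r'}$.
\item Each vertex $j$ has a set $Z_j$ of \emph{sinks}, of arbitrary size. Its members are attacked by all critics $b_{j,r}$ of $j$ and by all members of all modules.
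\end{itemize}
\end{definition}

Each cycle $D_{j,r}$ has two stable extensions. We call the one containing $d_{j,r}$ its \emph{on-set}, and the other its \emph{off-set}.
A set of vertices of $G$ is \emph{acyclic} if it induces no cycle. For a cover $T$, put
\[
Q(T)=\{\,j : b_{j,r}\in A(T)\text{ for some }r\,\}.
\]

\begin{proposition}\label{prop:girth}
Let $T$ be an optimal cover of an $\ell$-framework over $G$. Then
\begin{enumerate}
\item[(1)] $Q(T)$ is acyclic;
\item[(2)] $A(T)$ meets no module;
\item[(3)] every sink decided by $A(T)$ lies in $Z_j$ for some $j\in Q(T)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $A$, $S$ and $Q$ for $A(T)$, $S(T)$ and $Q(T)$.

(1) For each $j\in Q$, choose a rank $r(j)$ with $b_{j,r(j)}\in A$.
Then $q_{j,r(j)}\notin T$, so its only attacker $d_{j,r(j)}$ lies in $T$.
For an arc $(j,k)$ inside $Q$, this argument does not attack $b_{k,r(k)}$. Hence $r(k)>r(j)$, and $Q$ is acyclic.

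(2) Suppose that $A$ meets $M_i$.
Then no member of $T$ outside $M_i$ attacks $M_i$, since it would attack all of it.
So each of the two odd cycles of $M_i$ is covered from within, and $S$ contains a member $s$ of the first and a member $s'$ of the second.
We construct a cover $T'$ with $S(T')\subseteq S\setminus\{s'\}$.

Let $I$ be the set of vertices whose module meets $T$, and let $I^+$ be the set of their out-neighbours in $G$.
As $i\in I$, there is no arc from $i$ to $Q\setminus I^+$. Therefore
\[
Q'=(Q\setminus I^+)\cup\{i\}
\]
is acyclic. Assign ranks $p(j)$ to its vertices that increase strictly along arcs, and call the pairs $(j,p(j))$ with $j\in Q'$ \emph{selected}.
Let $T'$ consist of
\begin{enumerate}
\item[(a)] the on-set of $D_{j,r}$ and the critic $b_{j,r}$, for every selected pair $(j,r)$;
\item[(b)] the off-set of $D_{j,r}$ and the guard $q_{j,r}$, for every other pair $(j,r)$;
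\item[(c)] the argument $s$ and all critics in $S$;
\item[(d)] the sets $T\cap M_j$ for $j\ne i$.
\end{enumerate}

We first check that $T'$ is a cover.
The arguments in (a) and (b) decide all even cycles, guards and critics.
The argument $s$ attacks all sinks, and the selected critic of $i$ attacks $M_i$.
Let $j\ne i$. The sets $T$ and $T'$ meet the same modules and agree on $M_j$. So $T'$ decides $M_j$ if $T$ contains no critic of $j$.
If a critic of $j$ lies in $S$, it also lies in $T'$.
If a critic of $j$ lies in $A$, then $j\in Q\subseteq Q'\cup I^+$, and $T'$ attacks $M_j$ through a selected critic or through another module.

Next we determine which members of $T'$ are attacked by $T'$.
The members of even cycles and the guards in (a) and (b) are not.
A selected critic is not attacked either: its guard is outside $T'$, and the selected ranks increase along arcs.
The arguments in (c) lie in $S$.
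Finally, let $y\in T\cap M_j$ with $j\ne i$ and $y\notin S$, so that $y\in A$.
Then $T$ contains no critic of $j$. It follows that $j\notin Q'$, and that $T'$ contains no critic of $j$.
All other attackers of $y$ lie in modules, where $T'$ is contained in $T$. So $T'$ does not attack $y$.

Hence $S(T')\subseteq S$, and $s'\notin T'$. This contradicts the optimality of $T$.

(3) If $T$ meets a module, then it attacks all sinks. If it meets none, then it contains a critic of every vertex, and again attacks all sinks.
So $A$ contains no sink. By (2), it can attack a sink only through a critic.
\end{proof}

\begin{theorem}\label{thm:girth}
For every $g\ge3$ there is a constant $c_g$ such that, for all sufficiently large $n$, some AF $F$ with $n$ arguments has the following properties:
\begin{enumerate}
\item[(1)] $F$ has no cycle shorter than $g$;
\item[(2)] some semi-stable extension leaves at most $2g+2$ arguments undecided;
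\item[(3)] $\rho(F)\le c_g\,n^{1-1/(3g\ln g)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $h$ be the largest integer with $g^{3h}\le n$.
Consider the digraph on $\mathbb{Z}_g^h$ that has an arc from $u$ to $v\ne u$ if $v_i=u_i+1$ at the first coordinate $i$ where they differ.
Along any cycle, the first non-constant coordinate changes by $0$ or $1$ at each step. So every cycle has length at least $g$.
An acyclic set misses some value in the first coordinate, and by induction on $h$ it has at most $(g-1)^h$ elements.
Add a vertex $0$ with an arc to every other vertex.
The resulting digraph $G$ has $K=g^h+1$ vertices, no cycle shorter than $g$, and no acyclic set larger than $a=(g-1)^h+1$.

Let $\ell$ be the odd number in $\{g,g+1\}$.
An $\ell$-framework over $G$ has
\[
m=2\ell K+1+(\ell+3)K^2=O(n^{2/3})
\]
arguments other than sinks, where the implied constant depends on $g$.
For large $n$, let $F$ be such a framework with $n-m$ sinks, divided as evenly as possible among the sets $Z_j$.

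A cycle of $F$ is one of the $D_{j,r}$, or one of the $\ell$-cycles of a module, or else it runs through several modules along a closed walk of $G$. This gives (1).

Let $E$ consist of $e$, all guards and all off-sets.
It is conflict-free, and it decides everything except the two cycles of $M_0$. These do not attack $E$, so $E$ is admissible.
Its range is contained in that of a semi-stable extension, which gives (2).

By Proposition~\ref{prop:girth},
\[
\rho(F)\le m+a\lceil n/K\rceil\le m+K+2n(1-1/g)^h .
\]
Since $h>\ln n/(3\ln g)-1$, we have $(1-1/g)^h\le\exp(-h/g)\le 2\,n^{-1/(3g\ln g)}$. This gives (3).
\end{proof}

\section{Related Work}

We discuss earlier work on paracoherent semantics, on the non-existence of stable extensions, and on analogous questions for digraphs.

\subsection{Paracoherent Semantics}

\citet{AR19} introduced stabilizers and paracoherent extensions. They showed that these extensions correspond to the semi-stable models~\citep{SI95} and the semi-equilibrium models~\citep{AEFLM16} of the logic program associated with an AF.
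Their examples separate the paracoherent semantics from the stage and semi-stable semantics of AFs.
We are not aware of any earlier bound on the range of paracoherent extensions in the absence of a stable extension.

Our results are consistent with the property of \emph{minimal undefinedness} that motivates these semantics.
That property concerns the stabilizer $S$, whereas the arguments rejected without an accepted attacker lie in $S^+$.
The constructions above show that minimizing the former set can force the latter to contain almost everything, in every extension.
The upper bounds on $\rho(F)$ therefore also apply to any refinement that selects among the paracoherent extensions, such as one that uses stabilizers of minimum size.

\subsection{Responsible Sets and Repairs}

\citet{ST18} locate the responsibility for the instability of a preferred extension among the arguments that it leaves undecided.
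Proposition~\ref{prop:adm} and Theorem~\ref{thm:adm} give a partial answer to the question of Amendola and Ricca about this work.
The undecided part of a preferred extension always contains a minimal stabilizer.
However, this link does not carry over to the extensions. The undecided part of the only preferred extension may have six arguments while every paracoherent extension is disjoint from that extension and leaves at least $n-8$ arguments undecided.

\citet{UB19} study repairs of AFs by the removal of arguments.
In these terms, Theorem~\ref{thm:upper} gives AFs where two removals restore a stable extension, but making any paracoherent extension stable takes at least $n-5$.

\subsection{Digraphs and Tournaments}

Stable extensions are the kernels of graph theory, up to the direction of the arcs, and covers are dominating sets.
The greedy selection in Proposition~\ref{prop:credulous} is the one behind the theorem of \citet{CL74} on quasi-kernels.
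\citet{Spiro24} asked whether every loop-free digraph has a quasi-kernel that decides half of the vertices. Ours is the corresponding question for a different relaxation of kernels.

For tournaments, \citet{LLL94} measure a choice function by the largest out-degree among the alternatives that it selects.
The case $\alpha=1$ of Corollary~\ref{cor:main} shows that the best paracoherent choice always has out-degree at least $\sqrt{2n}-O(1)$. It also shows that this is attained even in tournaments with a vertex of out-degree at least $n-3$.

The digraph in the proof of Theorem~\ref{thm:girth} is a standard lexicographic power of a cycle. The existence of digraphs with no short cycles and only small acyclic sets is well known; see \citet{BFJKM04}.

\section{Conclusion}

The agreement between the paracoherent and the stable semantics does not extend to frameworks that are two deletions away from having a stable extension.
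For loop-free AFs, we determined the worst-case range of the best paracoherent extension up to an additive constant, for every bound on the size of conflict-free sets. Without such a bound, the value is exactly five for all sufficiently large $n$.
A nearly stable admissible set does not prevent a constant range, and the absence of short cycles does not prevent a polynomially small decided fraction.

Two quantitative questions remain open.
For AFs with no cycle shorter than a fixed $g\ge4$, we do not know whether the guaranteed range tends to infinity with $n$.
For loop-free AFs of degree at most $\Delta\le n$, disjoint copies of ladders give range $O(n/\Delta)$, which leaves a gap to Proposition~\ref{prop:degree}.

\end{document}
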